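# When Profits and Prices Alone Identify Technical and Allocative Inefficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A profit frontier measures the combined loss from technical and allocative inefficiency. Separating the two is usually thought to require quantity data. We give conditions under which one cross section of profits and prices is enough. Each firm has its own radial technical efficiency and its own wedges between shadow and market prices. These characteristics are independent of prices, satisfy moment conditions and come arbitrarily close to full efficiency. Their joint distribution is otherwise unrestricted. Either relative prices have full support, or the profit function is analytic and the wedges are bounded. We prove that the profit function and the joint distribution are identified whenever the profit function satisfies a completeness condition in log prices. The result also covers cost frontiers. A bounded technology is complete exactly when its profit function is not a sum of terms that each omit a price. A semialgebraic technology is complete exactly when its profit function solves no linear constant-coefficient differential equation in log relative prices. For CES cost functions, prices in any open set identify the distribution of technical and allocative efficiency except in the Cobb–Douglas case. Under full price support and a compactness condition we construct a consistent estimator.

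**Keywords and phrases.** Profit function, allocative efficiency, shadow prices, nonparametric identification.

**JEL classifications.** C14, D24.

## 1 Introduction

A firm can lose profit by wasting resources or by choosing the wrong mix of inputs and outputs. Since Farrell (1957), efficiency analysis has tried to tell these failures apart, because they call for different remedies. Zhou (2015), building on Aragon et al. (2005), proposed profit frontiers of order $\alpha$ that are estimated from profits and prices only. They measure the total loss, and that paper closes by asking for its decomposition. Together with the price distribution, the frontiers of all orders determine the joint distribution of profits and prices. The question is therefore whether this distribution contains the decomposition.

Existing decompositions fall into two groups, and both use quantities. The first follows Lau and Yotopoulos (1971) and lets firms optimize at shadow prices. A parametric profit or cost function is then estimated together with demand or share equations (Schmidt and Lovell, 1979; Kumbhakar, 1997). The wedges of Hsieh and Klenow (2009) are likewise read from input use. The second group compares observed production plans with a frontier (Kopp and Diewert, 1982; Simar and Wilson, 2020). The textbook view is that a single cost equation measures only total inefficiency (Kumbhakar and Lovell, 2000, Chapter 4). Kumbhakar and Wang (2006) show by simulation that absorbing the allocative loss in a one-sided error biases the estimates.

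The closest work without quantities is Aguiar et al. (2023), who recover production sets from profits and prices. Their firms optimize and are ranked by a scalar productivity, so there is no allocative loss.

In this paper a firm has one technical efficiency and $d$ price wedges, with arbitrary dependence among them. We observe one profit per firm. We assume that the $d+1$ unobservables are independent of prices, satisfy moment conditions and have full efficiency in their support. We also assume either full support of relative prices, or an analytic profit function and bounded wedges. Theorem 1 shows that their joint distribution is then identified if the profit function is *complete*, meaning that no nonzero signed measure with light tails annihilates its translates in log prices. To our knowledge this is the first nonparametric decomposition that uses no quantities or shares.

Theorem 2 characterizes completeness for bounded and for semialgebraic technologies. It holds on an open dense set of bounded technologies. The textbook view is correct for Cobb–Douglas costs and for profits under homogeneous production, but these cases are special. Theorem 3 treats output-oriented inefficiency when output is bounded, inputs have finite choke prices, relative prices have full support and idle firms are observed.

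A wedge enters the model like a Berkson error in prices. Schennach (2013) handles such errors with an instrument, and Blundell et al. (2022) with outside information on their distribution. We need neither, because the frontier reveals the error-free function. Completeness is the familiar notion for location families (Mattner, 1993), and its failure is a form of mean-periodicity (Schwartz, 1947).

Section 2 presents the model and an estimator. Section 3 states the assumptions and main theorems. Section 4 treats CES and translog cost functions, and Section 5 concludes. Proofs are in the appendix.

## 2 Model and Estimation

### 2.1 Technical and allocative inefficiency

There are $d+1\ge2$ goods, indexed $0,\dots,d$. The vector $q\in\mathbb R^{d+1}_{++}$ stacks output and input prices. The technology is a closed set $T$ of netput vectors. Its profit function is $\pi(q)=\max_{y\in T}q\cdot y$, and we assume the maximum is attained. Take good 0 as numeraire and write

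$$g(t)=\pi(1,e^{t_1},\dots,e^{t_d}),\qquad t\in\mathbb R^d .$$

Since $\pi$ is convex, $g$ is differentiable almost everywhere. At such points the optimal plan $y(t)$ is unique, with

$$y_0=g-\sum_{j=1}^d\partial_jg,\qquad y_j=e^{-t_j}\partial_jg\quad(j\ge1).\tag{1}$$

At other points we fix a Borel selection of optimal plans and let (1) define $\nabla g$.

A firm faces prices $Q$, with log relative prices $X_j=\log(Q_j/Q_0)$. Its *type* $(\theta,\varepsilon)\in(0,\infty)\times\mathbb R^d$ has distribution $\mu$. The firm picks the plan that is optimal at the shadow prices $X+\varepsilon$ and realizes $Y=\theta\,y(X+\varepsilon)$. We observe only $Q$ and the profit $\Pi=Q\cdot Y$. By (1), normalized profit $R=\Pi/Q_0$ satisfies

$$R=\theta\,h(X,\varepsilon),\qquad h(t,\varepsilon)=g(t+\varepsilon)+v(\varepsilon)\cdot\nabla g(t+\varepsilon),\tag{2}$$

where $v_j(\varepsilon)=e^{-\varepsilon_j}-1$. We consider two cases.

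* *Profit case.* $T$ is star-shaped about the origin and $\theta\le1$. Technical efficiency is radial, as in the gauge function of McFadden (1978).
* *Cost case.* $T=-V$, where $V\subset\mathbb R_+^{d+1}\setminus\{0\}$ is the input requirement set of a given output, with free disposal, and $\theta\ge1$. Then $-\pi$ is the cost function, $-\Pi$ is observed cost and $1/\theta$ is Farrell's technical efficiency. This is the shadow cost model of Kumbhakar (1997), without its functional form.

In both cases $Y\in T$. Where $g\neq0$, the overall score $R/g(X)$ is the product of the technical component $\theta$ and the allocative component $h(X,\varepsilon)/g(X)$. Profits may be negative. Everything can be read conditionally on observed fixed inputs or outputs.

**Proposition 1.** *If $(1,0)$ is in the support of $\mu$, then for every $t$ the essential supremum of $\theta h(t,\varepsilon)$ is $g(t)$.*

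Thus the conditional quantile of order one recovers the frontier. The next result shows that lower quantiles need not recover the decomposition.

**Proposition 2.** *Suppose that, in the profit case, good 0 is the only output and the production function is homogeneous of degree $r\in(0,1)$. Alternatively, suppose that the cost function is Cobb–Douglas with positive exponents. Let types be independent of prices and let $X$ have a density. Then any population with $\varepsilon\equiv0$ and bounded $\log\theta$ generates the same data as a population with $\theta\equiv1$.*

### 2.2 Estimation

Given a sample $\{(X_i,R_i)\}_{i=1}^n$, set $b_n=1/\log n$ and

$$\tilde g(t)=\max\{R_i:|X_i-t|\le b_n\},$$

with $\tilde g(t)=0$ if the set is empty. Consider the functions $t\mapsto\gamma(e^{t_1},\dots,e^{t_d})$ with $\gamma$ finite and convex on $\mathbb R^d_{++}$. Among them, let $\hat g$ minimize, to within $1/n$, the distance

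$$D(k,\tilde g)=\int\min\{1,|k(t)-\tilde g(t)|\}\,e^{-|t|}dt .$$

Define $\hat h$ from $\hat g$ as in (2), using a Borel selection of subgradients.

For a candidate type distribution $m$, let $F_n(m)$ be the distribution of $(X^*,\theta\hat h(X^*,\varepsilon))$. Here $X^*$ is drawn from the sample prices and, independently, $(\theta,\varepsilon)\sim m$. The estimator $\hat\mu$ minimizes, to within $1/n$, the bounded Lipschitz distance between $F_n(m)$ and the empirical distribution of $(X_i,R_i)$. The minimization is over a given weakly compact set $\mathcal C$, such as all distributions on a compact set of types.

## 3 Identification and consistency

### 3.1 Assumptions

**Assumption 1.** *Firms are independent and identically distributed, and $(\theta,\varepsilon)$ is independent of $Q$. The vector $X$ has a density that is positive almost everywhere on a nonempty open set $U$.*

**Assumption 2.** *The point $(1,0)$ is in the support of $\mu$.*

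**Assumption 3.** *(i) $E\theta^{1+\delta}<\infty$ for some $\delta>0$, and $Ee^{a|\varepsilon|}<\infty$ for every $a$. (ii) $|g(t)|\le Ce^{a|t|}$ for some $C$ and $a$.*

**Assumption 4.** *One of the following holds.*

*4A. $U=\mathbb R^d$.*

*4B. $g$ is real analytic and $\varepsilon$ is bounded.*

Assumption 2 is the usual requirement that the data reach the frontier. It does not require an atom of efficient firms. Assumption 3(i) allows normal wedges. Assumption 3(ii) holds for every cost function and every bounded technology. Under 4B the price range can be arbitrarily small.

An object is *identified* if it is the same in any two structures that satisfy the maintained assumptions and generate the same distribution of the data.

Let $\mathcal M$ be the set of signed measures $\nu$ on $\mathbb R^d$ with $\int e^{a|\varepsilon|}d|\nu|<\infty$ for every $a$. Write $(k\star\nu)(t)=\int k(t+\varepsilon)\,\nu(d\varepsilon)$.

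**Definition.** *An exponentially bounded function $k$ is complete if $\nu\in\mathcal M$ and $k\star\nu=0$ almost everywhere imply $\nu=0$.*

Completeness of $g$ restricts only the frontier, which is itself identified.

### 3.2 Main results

**Theorem 1.** *(i) Under Assumptions 1–4, if $g$ is complete, then $\pi$ and $\mu$ are identified.*

*(ii) Under Assumptions 1–3 and 4A, if $g$ is complete, then $g$ and $E[R\mid X]$ alone determine the measure $B\mapsto E[\theta 1\{\varepsilon\in B\}]$. If $g$ is not complete, there are two populations with $\theta\equiv1$ and different wedge distributions that have the same mean quantities $E[Y\mid X]$.*

Part (i) delivers the joint distribution of technical and allocative efficiency at every price, and also the distribution of the unobserved quantities. It does not reveal the type of an individual firm. Part (ii) says that, for recovering the weighted wedge distribution in full, mean profit succeeds exactly when the entire system of mean supplies and demands does.

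The source of identification is visible when $e^{-\lambda\cdot t}g(t)$ is integrable. Then (2) gives

$$\int e^{-\lambda\cdot t}E[R\mid X=t]\,dt=E\big[\theta e^{\lambda\cdot\varepsilon}(1+\lambda\cdot v(\varepsilon))\big]\int e^{-\lambda\cdot t}g(t)\,dt .$$

Technical inefficiency rescales the frontier, while wedges shift and blur it. The proof has three steps. Completeness removes $g$. A first-order differential equation removes the factor $1+\lambda\cdot v$. Finally, the moments $E[R(\log|R|)^k\mid X]$ form a triangular system whose diagonal operator is the one already inverted, and this gives the joint distribution.

The result survives the multiplicative noise used in stochastic frontier models.

**Corollary 1.** *Under the conditions of Theorem 1(i), suppose that we observe $Re^Z$ instead of $R$. Let $Z$ be independent of $(Q,\theta,\varepsilon)$, with unknown distribution and $Ee^{sZ}<\infty$ for all real $s$. Then $\pi$ is identified up to a positive factor, and the distribution of $\varepsilon$ is identified. If $Z$ is known to be normal with mean zero and unknown variance, then $\pi$ and $\mu$ are identified.*

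We now determine which technologies are complete. Call a technology *bounded* if $\pi$ agrees on $\mathbb R^{d+1}_{++}$ with the support function of a compact set. Call it *semialgebraic* if $T$ is a finite union of sets defined by finitely many polynomial equations and inequalities.

**Theorem 2.** *Let Assumption 3(ii) hold.*

*(i) For a bounded technology, $g$ is complete if and only if $\pi$ is not a sum of functions that each omit at least one of the $d+1$ prices. Among compact convex sets containing the origin, those with complete $g$ form an open dense set in the Hausdorff metric.*

*(ii) For a semialgebraic technology, $g$ is complete if and only if there is no nonzero polynomial $P$ with $P(\partial_1,\dots,\partial_d)g=0$ in the sense of distributions.*

*(iii) Let good 0 be the only output. Suppose the production function $f\ge0$ is bounded, upper semicontinuous and not identically zero, and that $\sup\{f(x):x_j\le\eta\}\to0$ as $\eta\downarrow0$ for every input $j$. Then $g$ is complete.*

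Part (i) covers the polyhedral technologies of data envelopment analysis. It suffices that some strictly positive price exposes an edge whose endpoints $y,y'$ differ in every good. Near that price $\pi(q)=\max\{q\cdot y,q\cdot y'\}$, so $\partial^{d+1}\pi/\partial q_0\cdots\partial q_d\neq0$. With two goods, the exceptions in part (ii) are the exponential polynomials in $t$. Part (iii) requires a capacity limit and that no input can be replaced by the others.

Technical efficiency is often defined in the output direction instead. That model is not of the form (2), and it needs a separate argument.

**Theorem 3.** *Let good 0 be the only output. Let $f$ be upper semicontinuous and not identically zero, with $0\le f(x)\le C\min\{1,x_1,\dots,x_d\}$. Suppose a firm with $\theta\le1$ produces $\theta f(x)$ and chooses $x$ to maximize $\theta f(x)-\sum_je^{X_j+\varepsilon_j}x_j$. Let Assumptions 1, 2 and 4A hold, and let $E[\theta^{-\delta}+e^{\delta|\varepsilon|}]<\infty$ for some $\delta>0$. If the data record profits, prices and whether $x=0$, then $\pi$ and $\mu$ are identified.*

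We return to model (2) for the estimator of Section 2.2.

**Theorem 4.** *Let Assumptions 1–3 and 4A hold and let $g$ be complete. Suppose $\mu\in\mathcal C$ and every member of $\mathcal C$ satisfies Assumption 3(i). Then, with probability one, $\hat g\to g$ uniformly on compact sets and $\hat\mu\to\mu$ weakly.*

## 4 CES and translog cost functions

For the standard functional forms a small price range suffices. The CES cost function with elasticity $\sigma\in(0,\infty)$ is $c(q)=(\sum_{j=0}^da_jq_j^\rho)^{1/\rho}$, where $a_j>0$ and $\rho=1-\sigma$. At $\sigma=1$ it is Cobb–Douglas.

**Theorem 5.** *Consider the cost case under Assumptions 1–3, with $U$ any nonempty open set.*

*(i) Within the CES family, $c$ is identified. If $\sigma\notin\{1/2,1\}$, then $\mu$ is identified.*

*(ii) If $\sigma=1/2$, two type distributions generate the same data if and only if they agree after symmetrization under $\varepsilon\mapsto-\varepsilon$. The joint distribution of technical and allocative efficiency is identified at every price.*

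*(iii) Suppose instead that the wedges lie in a known compact set $K$, and that on $U+K$ the cost function is known to be translog,*

$$g(t)=-\exp(b_0+b\cdot t+t'At/2),\qquad A=A' .$$

*If $A$ is nonsingular, then $(b_0,b,A)$ and $\mu$ are identified.*

Together with Proposition 2, this settles the CES family for $0<\sigma<\infty$. Farrell's decomposition is identified from the cost equation if and only if $\sigma\ne1$.

The theorem also shows that completeness is not necessary when the whole distribution of costs is used. For $\sigma=2/3$, $g$ is a finite sum of exponentials and is not complete, yet $\mu$ is identified.

## 5 Conclusion and Discussion

When types are independent of prices, the data reach the frontier and our moment and support conditions hold, a complete profit function lets profits and prices separate technical from allocative inefficiency. Quantity data are indispensable in the Cobb–Douglas case, but not for a generic bounded technology with full price support.

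Several questions remain open. We prove consistency but no rate of convergence, and the deconvolution step suggests that rates can be slow. Endogenous prices are not covered, nor is the output-oriented model without choke prices. We also have no necessary and sufficient condition for identification from the whole profit distribution outside the CES family. For bounded technologies, a natural candidate is that $\pi$ is not additively separable across two disjoint groups of goods.

## Appendix - Proofs and auxiliary lemmas

Convexity in each price gives $|\nabla g(t)|\le C\sup_{|u|\le1}|g(t+u)|$. Hence $\nabla g$ is locally bounded, and it is exponentially bounded under Assumption 3(ii). By Fubini's theorem, the selection made at points of nondifferentiability affects integrals over $\varepsilon$ only for a null set of $t$. For $\nu\in\mathcal M$, the transform $\tilde\nu(\zeta)=\int e^{\zeta\cdot\varepsilon}\nu(d\varepsilon)$ is entire and determines $\nu$. We write $LG=G+v\cdot\nabla G$.

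**Proposition 1** *Proof.* Feasibility gives $\theta h(t,\varepsilon)\le g(t)$. Since $v(0)=0$ and $\nabla g$ is locally bounded,

$$\theta h(t',\varepsilon)\to g(t)\quad\text{as }(t',\theta,\varepsilon)\to(t,1,0).\tag{3}$$

Every neighborhood of $(1,0)$ has positive probability. □

**Proposition 2** *Proof.* In both cases $g(t+su)=e^{\kappa s}g(t)$ for all real $s$. In the profit case $u=(1,\dots,1)$ and $\kappa=-r/(1-r)$. In the cost case $u=(1,0,\dots,0)$ and $\kappa\in(0,1)$. Hence, for almost every $t$,

$$h(t,su)=\phi(s)g(t),\qquad\phi(s)=(1-\kappa)e^{\kappa s}+\kappa e^{(\kappa-1)s}.$$

Here $\phi(0)=1$ and $\phi'(s)=\kappa(1-\kappa)e^{\kappa s}(1-e^{-s})$. So $\phi$ maps $[0,\infty)$ homeomorphically onto $(0,1]$ in the profit case and onto $[1,\infty)$ in the cost case. Replace the type $(\theta,0)$ by $(1,\phi^{-1}(\theta)u)$. □

**Lemma 1.** *If $\nu\in\mathcal M$ and $\int LG\,d\nu=0$ for all $G\in C_c^\infty(\mathbb R^d)$, then $\nu=0$.*

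*Proof.* By smooth cutoffs and dominated convergence, the identity extends to smooth $G$ such that $G$ and $\nabla G$ are exponentially bounded. In the coordinates $u_j=e^{\varepsilon_j}-1$ we have $LG=G-u\cdot\nabla_uG$. For $\varphi\in C_c^\infty((-1,\infty)^d\setminus\{0\})$, put

$$G(u)=-\int_0^1\varphi(ru)\,r^{-2}dr .$$

The integrand vanishes when $r|u|$ is small. Thus $G$ is smooth and $|G|+|\nabla_uG|\le C(1+|u|)$. Integration by parts gives

$$u\cdot\nabla_uG=-\int_0^1r^{-1}\frac{d}{dr}\varphi(ru)\,dr=-\varphi(u)+G(u).$$

So $LG=\varphi$ and $\int\varphi\,d\nu=0$. Therefore $\nu$ is concentrated at the origin. Taking $G=1$ shows that $\nu=0$. □

**Lemma 2.** *Let $g$ be complete and $\nu\in\mathcal M$. If $\int h(t,\varepsilon)\nu(d\varepsilon)=0$ for almost every $t\in\mathbb R^d$, then $\nu=0$.*

*Proof.* Take $\psi\in C_c^\infty$. Multiply the hypothesis by $\psi(t-a)$ and integrate over $t$. Substituting $t+\varepsilon=a+z$ and integrating by parts gives $\int g(a+z)\kappa(z)\,dz=0$ for every $a$, where

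$$\kappa(z)=\int\big[\psi(z-\varepsilon)-v(\varepsilon)\cdot\nabla\psi(z-\varepsilon)\big]\nu(d\varepsilon).$$

The function $\kappa$ is continuous and $\kappa(z)dz\in\mathcal M$. Completeness gives $\kappa\equiv0$. But $\kappa(0)=\int LG\,d\nu$ for $G(\varepsilon)=\psi(-\varepsilon)$, so Lemma 1 applies. □

**Lemma 3.** *Let $\mu,\mu'$ be distributions on $(0,\infty)\times\mathbb R^d$ that satisfy Assumption 3(i) and give the same distribution to $\theta h(t,\varepsilon)$ for almost every $t\in U$. Suppose that zero is the only $\nu\in\mathcal M$, concentrated on the union of their wedge supports, with $\int h(t,\varepsilon)\nu(d\varepsilon)=0$ for almost every $t\in U$. Then $\mu=\mu'$.*

*Proof.* Let $\Delta=\mu-\mu'$ and

$$\nu_k(B)=\int\theta(\log\theta)^k1\{\varepsilon\in B\}\,d\Delta .$$

Hölder's inequality gives $\nu_k\in\mathcal M$. Put $\ell_k(r)=r(\log|r|)^k$, with $\ell_k(0)=0$. Then

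$$\ell_k(\theta h)=\sum_{j=0}^k\binom kj\theta(\log\theta)^j\,\ell_{k-j}(h).$$

Each term is integrable, by Hölder's inequality and the exponential bound on $h$. Equality of distributions therefore gives, for almost every $t\in U$,

$$\sum_{j=0}^k\binom kj\int\ell_{k-j}(h(t,\varepsilon))\,\nu_j(d\varepsilon)=0 .$$

If $\nu_0=\dots=\nu_{k-1}=0$, this reads $\int h\,d\nu_k=0$, so $\nu_k=0$. By induction all $\nu_k$ vanish.

For a Borel set $B$, the function $s\mapsto\int\theta^s1\{\varepsilon\in B\}d\Delta$ is holomorphic on $0<\operatorname{Re}s<1+\delta$ for some $\delta>0$. Its derivatives at $s=1$ are the numbers $\nu_k(B)$, so it vanishes identically. Fourier uniqueness on the line $\operatorname{Re}s=1$ gives $\Delta(\cdot\times B)=0$. □

**Lemma 4.** *Let $k$ be exponentially bounded.*

*(a) If $P(\partial)k=0$ for a nonzero polynomial $P$, then $k$ is not complete.*

*(b) Suppose $P(\partial)k=\sum_lP_l(\partial)k_l\ne0$, a finite sum in which $P,P_l$ are polynomials and $e^{-\lambda\cdot t}k_l\in L^1$ for a common $\lambda\in\mathbb R^d$. Then $k$ is complete.*

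*Proof.* (a) We may take $P$ real. Use $\nu=P(-\partial)\psi(\varepsilon)\,d\varepsilon$ with $0\neq\psi\in C_c^\infty$. Its transform $P\tilde\psi$ is nonzero.

(b) If $k\star\nu=0$, then $\sum_lP_l(\partial)(k_l\star\nu)=0$. Multiply by $e^{-\lambda\cdot t}$ and take Fourier transforms. For $\zeta\in\lambda+i\mathbb R^d$ this gives

$$\Big(\sum_lP_l(\zeta)\int e^{-\zeta\cdot t}k_l(t)\,dt\Big)\tilde\nu(\zeta)=0 .$$

The first factor is continuous. It is the Fourier transform of the nonzero tempered distribution $e^{-\lambda\cdot t}P(\partial)k$, so it is nonzero on an open subset of $\lambda+i\mathbb R^d$. The entire function $\tilde\nu$ vanishes there, and hence everywhere. □

**Lemma 5.** *Let $k$ be bounded and measurable. Suppose that for almost every $t$, $k(nt)\to c\,1\{t_1<0,\dots,t_d<0\}$ as $n\to\infty$, with $c\ne0$. If $\int e^{\delta|\varepsilon|}d|\nu|<\infty$ for some $\delta>0$ and $k\star\nu=0$ almost everywhere, then $\nu=0$.*

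*Proof.* If $\nu\ne0$, it has a nonzero moment, because its Fourier transform is real analytic. Let $N$ be the least order of such a moment. For $\psi\in C_c^\infty$, testing $k\star\nu$ against $\psi(t/n)$ gives

$$\int k(nu)\Big[n^N\int\psi(u-\varepsilon/n)\,\nu(d\varepsilon)\Big]du=0 .$$

By Taylor's formula, the bracket converges in $L^1(du)$ to $P(\partial)\psi$, where

$$P(x)=(-1)^N\sum_{|\beta|=N}\frac{x^\beta}{\beta!}\int\varepsilon^\beta d\nu$$

is a nonzero polynomial. Hence $P(\partial)\psi$ integrates to zero over the negative orthant. Taking $\psi=\partial_1\cdots\partial_d\varphi$ gives $P(\partial)\varphi(0)=0$ for every $\varphi\in C_c^\infty$, which is impossible. □

The next proof adapts the dimension count and the analytic continuation of Bernstein (1972). Related difference equations for Mellin transforms appear in Loeser and Sabbah (1991).

**Lemma 6.** *If $T$ is semialgebraic and Assumption 3(ii) holds, there is a nonzero polynomial $P$ such that $P(\partial)g$ is a finite sum of derivatives of integrable functions.*

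*Proof. Step 1: derivatives of $g$.* Write $w_j=e^{t_j}$ and $\gamma(w)=\pi(1,w)$. By the Tarski–Seidenberg theorem $\gamma$ is semialgebraic. It therefore satisfies $A(w,\gamma(w))=0$ for a nonzero polynomial $A(w,y)$ (Bochnak et al., 1998, Chapter 2). Since $\gamma$ is continuous, we may replace $A$ by the product of its distinct irreducible factors that involve $y$.

Then $A$ and $A_y$ are coprime over $\mathbb R(w)$. So $A_1A+A_2A_y=S_0(w)$ for some polynomials $A_1,A_2$ and $S_0\ne0$. Put $S=S_0\prod_j(w_j-1)$. Where $S\ne0$, the implicit function theorem shows that $\gamma$ is analytic and

$$\partial\gamma/\partial w_j=B_j(w,\gamma)/S(w)$$

for polynomials $B_j$.

Fix a sign vector $s\in\{-1,1\}^d$ and the orthant $O=\{t:s_jt_j>0\text{ for all }j\}$. Let $m=e^{-s\cdot t}$, $u=1_Og$ and $u_z=|S|^zu$. By induction on $|\beta|$, on $O\cap\{S\ne0\}$,

$$\partial_t^\beta(m^ku_z)=|S|^zm^kS^{-|\beta|}C_{\beta,k}(z;w,\gamma(w)).\tag{4}$$

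Here $C_{\beta,k}$ is a polynomial whose degree in $(w,y)$ is at most $1+c|\beta|$, with $c$ independent of $\beta$ and $k$.

*Step 2: a linear relation.* Take $|\beta|\le N$ and $0\le k\le N$, and multiply (4) by $|S|^{-z}S^N(w_1\cdots w_d)^N$. This gives $(N+1)\binom{N+d}{d}$ polynomials in $(w,y)$ of degree $O(N)$, with coefficients in $\mathbb R[z]$. Their number grows like $N^{d+1}$. Modulo $A$, the polynomials of degree $O(N)$ in $d+1$ variables span a space of dimension $O(N^d)$. For large $N$ they are therefore linearly dependent over $\mathbb R(z)$ modulo $A$. Thus

$$\sum_{\beta,k}c_{\beta,k}(z)\,\partial^\beta(m^ku_z)=0\tag{5}$$

on $O\cap\{S\neq0\}$, for polynomials $c_{\beta,k}$. After dividing by a common power of $z$, they do not all vanish at $z=0$.

For $\operatorname{Re}z>N+1$, formula (4) shows that $u_z$ is $C^N$ on $\mathbb R^d$, with derivatives vanishing on $\{S=0\}\supset\partial O$. So (5) holds on all of $\mathbb R^d$ for such $z$. Paired with a test function, its left side is holomorphic in $\operatorname{Re}z>0$, and hence vanishes there. Letting $z\downarrow0$, dominated convergence gives

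$$\sum_{k=0}^NP_k(\partial)(m^ku)=0,\tag{6}$$

where the polynomials $P_k$ are not all zero.

*Step 3: gaining decay.* Let $k_0$ be the least index with $P_{k_0}\neq0$. Let $I_j$ be the space of finite linear combinations of derivatives of the functions $m^ku$ with $k\ge j$. Multiply (6) by $m^{j-k_0}$ and use $m^lP(\partial)=P(\partial+ls)m^l$. This gives

$$P_{k_0}(\partial+(j-k_0)s)(m^ju)\in I_{j+1}.$$

The nonzero operator $P_{k_0}(\partial+(j-k_0)s)$ therefore maps $I_j$ into $I_{j+1}$. Composing these operators, for every $J$ there is a nonzero $P_O$ with $P_O(\partial)u\in I_J$.

On $O$ we have $m=e^{-\sum_j|t_j|}$. For large $J$, Assumption 3(ii) makes $m^ku$ integrable for all $k\ge J$. Take $P$ to be the product of the $P_O$ over the $2^d$ orthants. □

**Theorem 1** *Proof.* (i) Take two structures with the same data. By Proposition 1 and continuity, their frontiers agree on $U$. Under either part of Assumption 4 they agree everywhere. By homogeneity the structures have the same $\pi$.

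Under 4A, Lemma 2 verifies the hypothesis of Lemma 3. Under 4B, the measures $\nu$ in Lemma 3 have compact support, so $t\mapsto\int h(t,\varepsilon)\nu(d\varepsilon)$ is real analytic. If it vanishes almost everywhere on $U$, it vanishes everywhere, and Lemma 2 applies again. In both cases $\mu=\mu'$.

(ii) The first claim is Lemma 2. For the second, let $g\star\kappa=0$ with $0\ne\kappa\in\mathcal M$, and put $\kappa_j=e^{\varepsilon_j}\kappa$. By (1), $y_0\star\kappa=0$ and

$$y_j\star\kappa_j=e^{-t_j}\partial_j(g\star\kappa)=0 .$$

For any $a\ne0$, define

$$\nu=(\delta_a-\delta_0)*\kappa*\kappa_1*\dots*\kappa_d .$$

This measure is nonzero, since its transform is a product of nonzero entire functions. It has total mass zero, and $y_j\star\nu=0$ for all $j$. The two wedge distributions $\frac12\delta_0+\nu^\pm/(2\|\nu^\pm\|)$, with $\theta\equiv1$, have the required properties. □

**Corollary 1** *Proof.* Write $\|\xi\|_s=(E[|\xi|^s\mid X=t])^{1/s}$. In the profit case the data determine $\|e^Z\|_s\|R_+\|_s$, and $\|R_+\|_s\to g(t)$ as $s\to\infty$ by Proposition 1. In the cost case they determine $\|e^Z\|_s\|R\|_s$, and $\|R\|_s\to|g(t)|$ as $s\to-\infty$.

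Completeness and Assumption 4 imply that $g$ is not identically zero on $U$. For two structures with the same data, $\|e^Z\|_s/\|e^{Z'}\|_s$ therefore tends to some $\kappa\in(0,\infty)$, and $g'=\kappa g$. Lemma 3 requires neither Assumption 2 nor a one-sided $\theta$. It shows that $(\theta e^Z,\varepsilon)$ and $(\kappa\theta'e^{Z'},\varepsilon')$ have the same distribution.

For centered normal noise, $\|e^Z\|_s=\exp(s\operatorname{Var}Z/2)$. Convergence of the ratio to a positive finite limit forces equal variances and $\kappa=1$. Dividing by the normal characteristic function gives $\mu=\mu'$. Compare Schwarz and Van Bellegem (2010) for the identification of a normal variance from a support restriction. □

**Theorem 2** *Proof.* (i) Here $\pi$ extends to a Lipschitz function on $\mathbb R^{d+1}_+$. For $J\subset\{0,\dots,d\}$, let $q_J$ be $q$ with the coordinates outside $J$ set to zero. Define

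$$\pi^\circ(q)=\sum_J(-1)^{d+1-|J|}\pi(q_J),\qquad g^\circ(t)=\pi^\circ(1,e^{t_1},\dots,e^{t_d}).$$

If $\pi^\circ=0$, then $\pi$ is a sum of functions that each omit a price. Conversely, for such a sum the alternating sum of $\pi$ over the vertices of any box vanishes. Letting the lower vertex tend to the origin gives $\pi^\circ=0$.

The operator $P(\partial)=(1-\sum_j\partial_j)\partial_1\cdots\partial_d$ annihilates every term with $J$ proper. Indeed, such a term either omits some $t_j$, or omits $q_0$ and is homogeneous of degree one in the other prices. Thus $P(\partial)g=P(\partial)g^\circ$. If $\pi^\circ=0$, Lemma 4(a) shows that $g$ is not complete.

Now suppose $\pi^\circ\ne0$. Pairing the sets that contain $j$ with those that do not gives $|\pi^\circ(q)|\le C\min_jq_j$. With $\lambda=(1,\dots,1)/(d+1)$, it follows that

$$e^{-\lambda\cdot t}|g^\circ(t)|\le C\exp\Big(\min\{0,t_1,\dots,t_d\}-\frac{\sum_jt_j}{d+1}\Big)\le C\exp\Big(-\frac{\max_j|t_j|}{d+1}\Big).$$

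The Fourier transform of $e^{-\lambda\cdot t}g^\circ$ is then continuous and not identically zero, so $P(\partial)g^\circ\ne0$. Lemma 4(b) gives completeness.

The function $\pi^\circ$ is continuous in the compact set and linear under Minkowski addition. The condition $\pi^\circ\neq0$ is therefore open. The segment from the origin to $(1,-1,\dots,-1)$ has $|\pi^\circ(1,\dots,1)|=1$. Adding a small multiple of it to a set with $\pi^\circ=0$ proves density.

(ii) One direction is Lemma 4(a). For the other, the polynomial in Lemma 6 has $P(\partial)g\neq0$ by hypothesis. Apply Lemma 4(b) with $\lambda=0$.

(iii) Let $\bar f=\sup f>0$. We have $0\le g\le\bar f$, and $g(nt)\to\bar f$ if all $t_j<0$. For every $j$ and $\eta>0$,

$$g(nt)\le\max\Big\{\sup_{x_j\le\eta}f(x),\ \bar f-\eta e^{nt_j}\Big\}.$$

Hence $g(nt)\to0$ if some $t_j>0$. Apply Lemma 5. □

**Theorem 3** *Proof.* Let $x(t)$ be the efficient input demand, and put

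$$F(t)=f(x(t)),\qquad I(t)=1\{x(t)\ne0\},\qquad z=\varepsilon-(\log\theta)(1,\dots,1).$$

The vector $z$ has a finite exponential moment. The firm chooses $x(X+z)$, so by (1)

$$R=\theta F(X+z)-b(X,z)=\theta\big[g(X+z)+v(\varepsilon)\cdot\nabla g(X+z)\big],$$

where $b(t,z)=\sum_je^{t_j}x_j(t+z)\ge0$. We have $R\le g(X)$, and the argument of Proposition 1 identifies $g$.

Almost everywhere, $I=1\{g>0\}$ and $g\le F\le\bar fI$. Also $g(t)=0$ once some $e^{t_j}\ge C$, while $g(nt)\to\bar f$ if all $t_j<0$. Thus $I$ and every power $F^k$ with $k\ge1$ satisfy the hypothesis of Lemma 5.

Take two structures with the same data. Let $\Delta$ be the difference of their distributions of $(\theta,z)$, and set $\nu_k(B)=\int\theta^k1\{z\in B\}d\Delta$. Equal probabilities of operating give $I\star\nu_0=0$, so $\nu_0=0$.

Suppose $\Delta\ne0$. Since $\theta$ is bounded, there is a least $k\ge1$ with $\nu_k\ne0$. Equality of $E[e^{sR}\mid X=t]$ for $s>0$ gives

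$$\sum_{l\ge k}\frac{s^l}{l!}\int e^{-sb(t,z)}F(t+z)^l\,\nu_l(dz)=0 .$$

The integrals are bounded by $2\bar f^{\,l}$. Divide by $s^k$ and let $s\downarrow0$ to obtain $F^k\star\nu_k=0$. Lemma 5 gives $\nu_k=0$, a contradiction. Finally, $(\theta,z)$ determines $(\theta,\varepsilon)$. □

**Theorem 4** *Proof.* We use three standard facts.

* Finite convex functions on an open convex set that converge on a dense subset converge locally uniformly (Rockafellar, 1970, Theorem 10.8).
* Their subgradients at points $w_n\to w$ then converge to the gradient of the limit, if the limit is differentiable at $w$ (ibid., Theorem 24.5).
* Suppose $\xi_n\Rightarrow\xi$, and $\phi_n(x_n)\to\phi(x)$ whenever $x_n\to x$ and $x$ lies in a set that has probability one under $\xi$. Then $\phi_n(\xi_n)\Rightarrow\phi(\xi)$ (van der Vaart and Wellner, 1996, Theorem 1.11.1).

Let $t$ be a Lebesgue point at which the price density is positive. By (3), for each $\eta>0$ there is $c>0$ such that, for large $n$,

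$$\Pr\big(\tilde g(t)\le g(t)-\eta\big)\le\exp(-cnb_n^d).$$

These bounds are summable. Also $R_i\le g(X_i)$ and $g$ is continuous. Hence $\tilde g(t)\to g(t)$ almost surely. By Fubini's theorem and dominated convergence, $D(\tilde g,g)\to0$ almost surely, and so

$$D(\hat g,g)\le2D(\tilde g,g)+1/n\to0 .$$

Every subsequence of $\hat g$ has a further subsequence that converges to $g$ almost everywhere. The first fact gives local uniform convergence.

Work on the event of probability one on which this holds and the empirical distributions converge weakly. Let $F(m)$ be the distribution of $(X,\theta h(X,\varepsilon))$ when the type has distribution $m$ and is independent of $X$. Since $X$ has a density, $g$ is almost surely differentiable at $X+\varepsilon$. By the second and third facts, $m_n\Rightarrow m$ implies $F_n(m_n)\Rightarrow F(m)$, also along subsequences.

Taking $m_n=\mu$ shows that the minimized distance tends to zero. Every limit point $m\in\mathcal C$ of $\hat\mu$ therefore satisfies $F(m)=F(\mu)$. Lemmas 2 and 3 give $m=\mu$, and compactness of $\mathcal C$ completes the proof. □

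**Theorem 5** *Proof.* (i) Proposition 1 and analyticity identify $c$. Let $\sigma\ne1$, and put

$$k(x)=\log\Big(1+\sum_{j=1}^de^{x_j}\Big),\qquad x_j=\rho t_j+\log(a_j/a_0),\qquad\tau=\frac{\sigma}{1-\sigma}.$$

Shephard's lemma gives

$$\log|h(t,\varepsilon)|=\rho^{-1}\log a_0+\tau k(x+\rho\varepsilon)+k(x-\sigma\varepsilon).\tag{7}$$

The bounded function $\partial_1k$ is complete by Lemma 4(b). Indeed, $(\sum_j\partial_j)\partial_1k=-\partial_1e^{-k}\ne0$, and $\exp(\sum_jx_j/(d+1)-k(x))$ is integrable.

Suppose $\mu\neq\mu'$ generate the same data. Let $\Delta=\mu-\mu'$ and

$$\nu_n(B)=\int(\log\theta)^n1\{\varepsilon\in B\}\,d\Delta .$$

Because $\theta\ge1$ and $E\theta^{1+\delta}<\infty$, the variable $\log\theta$ has a moment generating function near zero. Hence every $\nu_n\in\mathcal M$, and there is a least $n$ with $\nu_n\ne0$. Equality of $E[(\log|R|)^{n+1}\mid X=t]$ gives

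$$(n+1)\int\log|h(t,\varepsilon)|\,\nu_n(d\varepsilon)+\nu_{n+1}(\mathbb R^d)=0$$

for almost every $t\in U$.

Let $\nu^{(a)}$ denote the image of $\nu_n$ under $\varepsilon\mapsto a\varepsilon$, and put $\eta=\tau\nu^{(\rho)}+\nu^{(-\sigma)}$. By (7), $k\star\eta$ is constant on an open set. It is real analytic, since $k$ extends holomorphically to $\{\max_j|\operatorname{Im}x_j|<\pi/4\}$ with linear growth. So it is constant everywhere, and $(\partial_1k)\star\eta=0$. Completeness gives $\eta=0$.

Taking total variation norms yields $|\tau|\,\|\nu_n\|=\|\nu_n\|$. Hence $|\tau|=1$, which means $\sigma=1/2$.

(ii) For $\sigma=1/2$ we have $\tau=1$ and $\rho=\sigma$, so (7) is even in $\varepsilon$. The data, and the distribution of $(\theta,h(t,\varepsilon)/g(t))$, depend only on the symmetrization of $\mu$. Apply the argument of part (i) to two different symmetric distributions. Then $\nu_n$ is even, so $\eta=2\nu^{(1/2)}\ne0$, a contradiction.

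(iii) Assumption 2 gives $0\in K$, so Proposition 1 identifies the coefficients. Put $G_0(\varepsilon)=\exp(b\cdot\varepsilon+\varepsilon'A\varepsilon/2)$. For $t\in U$ and $\varepsilon\in K$,

$$h(t,\varepsilon)=g(t)\,L\big(e^{t'A\varepsilon}G_0\big)(\varepsilon).$$

Suppose $\nu$ is concentrated on $K$ and $\int h\,d\nu=0$ almost everywhere on $U$. The compactly supported distribution $G\mapsto\int L(G_0G)\,d\nu$ has an entire Laplace transform, which vanishes on the open set $AU$. The distribution is therefore zero. Since $G_0>0$, Lemma 1 gives $\nu=0$, and Lemma 3 identifies $\mu$. □
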